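\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{defnt}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}

\title{A Short Proof of the Decomposition Theorems\\
for DP Problems with Linear Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tsakiris and Tarraf introduced two ways of splitting a dynamic programming (DP)
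problem with linear dynamics along a direct sum of invariant subspaces. In their
setting the field is arbitrary, optimal policies are taken to exist, and the cost
depends on the state alone, vanishes only at the origin, and is additive over the
subspaces. We give a short proof of their three theorems in this setting: the
first decomposition exists if the range of the input map splits over the
subspaces; this condition is also necessary if the state map is invertible; and
the second decomposition implies the first. The proof eliminates the inputs and
compares state trajectories. It covers finite and discounted infinite horizons at
once, and uses neither cost-to-go functions nor the Bellman equation. When the
field or the horizon is finite, the same method identifies the systems that
decompose for every such cost.
\end{abstract}

\section{Introduction}
\label{Sec:Intro}

The work required by dynamic programming (DP) grows quickly with the dimension of
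the state, so it is valuable to know when a problem can be solved one block of
the state at a time. For blocks with separate dynamics, costs and inputs, it is
standard that the optimal costs add; see, for instance, \cite[Section 2]{KJ}.
When the blocks share inputs, their optimal policies may conflict.

Tsakiris and Tarraf \cite{TT} studied this question for systems
$x_{t+1}=Ax_t+Bu_t$ over an arbitrary field, with $A$-invariant blocks. Their cost
is a positive definite function of the state that is additive over the blocks,
and optimal policies are taken to exist. They attach two subproblems to each
block: one restricts the inputs to those acting within the block, and the other
projects all inputs onto it. Their main result is that the restricted subproblems
solve the original problem if the range of $B$ splits over the blocks, and, for
invertible $A$, only then. They also show that if the projected subproblems solve
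the original problem, so do the restricted ones. The derivation of these three
theorems passes through two lemmas, eight propositions and two corollaries. It
includes two backward inductions and treats finite and infinite horizons
separately. We are not aware of a simpler one in the literature.

We prove the three theorems, under the same hypotheses, by working with state
trajectories only. The original problem and all the subproblems then minimize the
same function, and differ only in the subspace where $x_{t+1}-Ax_t$ must lie. The
two notions of decomposition become a single statement: sums of optimal
trajectories are optimal. After one short lemma, each theorem takes a few lines.
No result of \cite{TT} is used. Avoiding the cost-to-go functions has a further
benefit, since one direction of each of the two finite horizon lemmas of
\cite{TT} is false as stated (Example \ref{Ex:Counter}).

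Several ingredients are borrowed. Describing a system by its trajectories is the
behavioral viewpoint of Willems \cite{Wi}. Whole trajectories are compared in the
proof of the infinite horizon Lemma 2 of \cite{TT}, and by Gong, Jeong and Herbert
\cite[Lemma 1 and Theorem 2]{GJH}, who reassemble optimal trajectories of
nonlinear subsystems under a maximum-type cost. Testing on a state that can be
sent to the origin in one step is the idea of Propositions 5 and 8 of \cite{TT},
and starting all blocks but one at the origin comes from the proof of Theorem 3
there. Our contribution is the common reformulation of the two decompositions,
which makes these ideas suffice on their own. Lemma \ref{Lem:Proj}, Theorem
\ref{Thm:AllCosts} and Example \ref{Ex:Counter} also appear to be new.

Sections \ref{Sec:Setup} and \ref{Sec:Decomp} recall the problem and the two
decompositions. Section \ref{Sec:Main} states the results and Section
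\ref{Sec:Derivation} proves them. Examples follow in Section \ref{Sec:Examples},
and open questions in Section \ref{Sec:Future}.

{\it Notation:} We write $\cR(B)$ for the range of a linear map $B$, and
$e_1,\hdots,e_n$ for the standard basis of $\cF^n$. Given a direct sum
$\oplus_i\cX_i$, the projection onto $\cX_i$ along the other summands is $\rho_i$.
Sums and linear maps act on sequences term by term. Results of \cite{TT} are
numbered as in its arXiv version.

\section{Problem Setup \& Statement}
\label{Sec:Setup}

\subsection{Setup}

Fix a field $\cF$, finite dimensional $\cF$-vector spaces $\cX$ and $\cU$, and
linear maps $A:\cX\to\cX$ and $B:\cU\to\cX$. The dynamics and the cost function are
\begin{gather}
x_{t+1}=Ax_t+Bu_t,\qquad t\in\cT, \label{Eq:System}\\
g:\cX\to[0,\infty),\qquad g(x)=0\iff x=0. \label{Eq:Positive}
\end{gather}
A \emph{horizon} is either finite, with $\cT=\{0,\hdots,T-1\}$,
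$\overline{\cT}=\{0,\hdots,T\}$, $T\ge1$ and $\alpha=1$, or infinite, with
$\cT=\overline{\cT}=\{0,1,2,\hdots\}$ and $0<\alpha<1$. The cost of a sequence
$\xi\in\cX^{\overline{\cT}}$ is
\[
C(\xi)=\sum_{t\in\overline{\cT}}\alpha^t g(\xi_t)\in[0,\infty].
\]

\begin{prob}
\label{Prob:DP}
For each initial state $x\in\cX$, find a policy, that is, an input sequence
$\pi^*(x)\in\cU^{\cT}$, whose state trajectory under \eqref{Eq:System} has the
least cost. This least cost is denoted by $J^*(x)$.
\end{prob}

\subsection{Problem Statement}

Throughout, the state-space and the cost have the block structure
\begin{equation}
\label{Eq:Blocks}
\cX=\bigoplus_{i\in\cI}\cX_i,\qquad A\cX_i\subseteq\cX_i,\qquad
g(x)=\sum_{i\in\cI}g(\rho_i x)\quad\text{for all }x\in\cX,
\end{equation}
where $\cI=\{1,\hdots,r\}$. In particular, each $\rho_i$ commutes with $A$. The
question is when Problem \ref{Prob:DP} can be solved by treating each $\cX_i$
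separately. Unlike \cite{TT}, we do not require $B$ to be injective.

\section{DP Decompositions}
\label{Sec:Decomp}

The definitions in this section are those of \cite{TT}; the names
\emph{restricted} and \emph{projected} are ours.

\subsection{Two Families of Problems}

\begin{prob}[Restricted family]
For each $i\in\cI$, solve Problem \ref{Prob:DP} on the state-space $\cX_i$, with
inputs confined to $\cE_i=\{u\in\cU : Bu\in\cX_i\}$. Optimal policies and costs
from $x_i\in\cX_i$ are denoted by $\overline{\pi}_i^*(x_i)$ and
$\overline{J}_i^*(x_i)$.
\end{prob}

\begin{prob}[Projected family]
For each $i\in\cI$, solve Problem \ref{Prob:DP} on the state-space $\cX_i$, with
inputs in $\cU$ and with $B$ replaced by $\rho_iB$. Optimal policies and costs
from $x_i\in\cX_i$ are denoted by $\pi_i^*(x_i)$ and $J_i^*(x_i)$.
\end{prob}

\begin{assum}
\label{As:Exist}
Each DP problem under discussion has an optimal policy from every initial state.
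\end{assum}

\begin{remark}
\label{Rem:Exist}
Existence is taken for granted in \cite[Remark 1]{TT}, where the optimal costs are
defined through optimal policies. It is automatic when $\cF$ is finite, since the
cost is then a continuous function on a compact set of input sequences. It is also
automatic when the horizon is finite and $g$ is integer-valued. It can fail over
the reals, and it cannot be omitted (Example \ref{Ex:Exist}).
\end{remark}

\subsection{Notions of Decomposition}

In both definitions the horizon is fixed, and $x_i=\rho_i x$.

\begin{defnt}
\label{Def:Restricted}
The restricted family is a \emph{decomposition} if, for every $x\in\cX$, we have
$J^*(x)=\sum_i\overline{J}_i^*(x_i)$, and $\sum_i\overline{\pi}_i^*(x_i)$ is an
optimal policy from $x$ however the optimal policies $\overline{\pi}_i^*(x_i)$ are
chosen.
\end{defnt}

\begin{defnt}
\label{Def:Projected}
The projected family is a \emph{decomposition} if, for every $x\in\cX$, we have
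$J^*(x)=\sum_iJ_i^*(x_i)$, and each choice of optimal policies $\pi_i^*(x_i)$ is
matched by an optimal policy $\pi^*(x)$ with
\begin{equation}
\label{Eq:Match}
B\pi_t^*(x)=\sum_{i\in\cI}\rho_iB\pi_{i,t}^*(x_i)\qquad\text{for all }t\in\cT.
\end{equation}
\end{defnt}

\section{Main Results}
\label{Sec:Main}

All results assume \eqref{Eq:Positive}, \eqref{Eq:Blocks} and Assumption
\ref{As:Exist}. The first is a criterion that can be checked without solving the
original problem.

\begin{lemma}
\label{Lem:Proj}
For any horizon, the projected family is a decomposition iff every optimal policy
of every projected subproblem satisfies $\rho_iB\pi_{i,t}^*(x_i)\in\cR(B)$ for all
$t\in\cT$.
\end{lemma}

The next three statements contain Theorems 1, 2 and 3 of \cite{TT}, respectively.

\begin{thm}
\label{Thm:Suff}
If
\begin{equation}
\label{Eq:Range}
\cR(B)=\bigoplus_{i\in\cI}\big[\cR(B)\cap\cX_i\big],
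\end{equation}
then both families are decompositions, for every finite or infinite horizon.
\end{thm}

\begin{thm}
\label{Thm:Equiv}
Suppose that $A$ is invertible or, more generally, that $\cR(B)\subseteq\cR(A)$.
Then the following are equivalent:
\begin{enumerate}[(a)]
\item The range of $B$ satisfies \eqref{Eq:Range}.
\item The restricted family is a decomposition for every finite horizon.
\item The restricted family is a decomposition for the infinite horizon with a
given discount $\alpha$.
\item The restricted family is a decomposition for at least one horizon.
\end{enumerate}
\end{thm}

\begin{thm}
\label{Thm:Hier}
For any finite or infinite horizon, if the projected family is a decomposition,
then so is the restricted family.
\end{thm}

For singular $A$, the existence of a decomposition may depend on $g$. Our last
result, which is not needed for the others, says when no choice of $g$ can
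prevent it.

\begin{thm}
\label{Thm:AllCosts}
Fix a horizon, and suppose that either it or $\cF$ is finite. Let $g$ range over
all costs satisfying \eqref{Eq:Positive}, \eqref{Eq:Blocks} and Assumption
\ref{As:Exist}. Then the following are equivalent:
\begin{enumerate}[(a)]
\item For each $i\in\cI$, either $A\cX_i\subseteq\cR(B)$ or
$\rho_i\cR(B)\subseteq\cR(B)$.
\item The projected family is a decomposition for every $g$.
\item The restricted family is a decomposition for every $g$.
\end{enumerate}
\end{thm}

\section{Derivation of Results}
\label{Sec:Derivation}

Fix a horizon. For a subspace $\cW\subseteq\cX$, a \emph{$\cW$-path from $x$} is a
sequence $\xi\in\cX^{\overline{\cT}}$ with $\xi_0=x$ whose \emph{increments}
$\xi_{t+1}-A\xi_t$ all lie in $\cW$. It is \emph{optimal} if no $\cW$-path from $x$
costs less. Put
\[
\cR=\cR(B),\qquad \cL_i=B\cE_i=\cR\cap\cX_i,\qquad \cM_i=\rho_i\cR,
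\]
so that $\cL_i\subseteq\cM_i\subseteq\cX_i$. We always take $\cL_i$-paths and
$\cM_i$-paths to start in $\cX_i$, where they then remain. The state trajectories
of the original problem and of the $i$th restricted and projected subproblems are
exactly the $\cR$-paths, the $\cL_i$-paths and the $\cM_i$-paths. A policy is
optimal iff its path is.

We use two properties of the cost, which are immediate from \eqref{Eq:Blocks} and
\eqref{Eq:Positive}, respectively:
\begin{enumerate}
\item[(C1)] $C(\xi)=\sum_iC(\rho_i\xi)$ for every sequence $\xi$.
\item[(C2)] The sequence $(x,0,0,\hdots)$ costs strictly less than any other
sequence starting at $x$.
\end{enumerate}

We first restate the two definitions in terms of paths.

\begin{prop}
\label{Prop:Paths}
Let $\cW_i=\cL_i$ for the restricted family, and $\cW_i=\cM_i$ for the projected
family. Either family is a decomposition iff
\begin{equation}
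\label{Eq:D}\tag{D}
\textstyle\sum_i\xi^i\text{ is an optimal $\cR$-path whenever each $\xi^i$ is an
optimal $\cW_i$-path.}
\end{equation}
\end{prop}

\begin{proof}
Choose optimal policies of the subproblems from the states $\rho_ix$, with paths
$\xi^i$. By linearity, a policy $\pi$ produces the trajectory $\sum_i\xi^i$ from
$x$ iff, for each $t$, $B\pi_t$ is the sum of the increments of the $\xi^i$. For
the restricted family, the sum of the chosen policies has this property. For the
projected family, the property is \eqref{Eq:Match}. Thus \eqref{Eq:D} is the
requirement on policies in either definition. It implies the requirement on
costs, since it gives $J^*(x)=C(\sum_i\xi^i)=\sum_iC(\xi^i)$ by (C1).
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lem:Proj}]
The stated condition says that every optimal $\cM_i$-path is an $\cR$-path. For
necessity, apply \eqref{Eq:D} to such a path, with the zero path in every other
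block. For sufficiency, let each $\xi^i$ be an optimal $\cM_i$-path, so that
$\xi=\sum_i\xi^i$ is an $\cR$-path. If $\eta$ is any $\cR$-path from $\xi_0$, then
$\rho_i\eta$ is an $\cM_i$-path from $\xi^i_0$, because $\rho_i$ commutes with $A$.
By (C1),
\[
C(\eta)=\sum_iC(\rho_i\eta)\ge\sum_iC(\xi^i)=C(\xi),
\]
which proves \eqref{Eq:D}.
\end{proof}

The three theorems of \cite{TT} now follow.

\begin{proof}[Proof of Theorem \ref{Thm:Suff}]
Applying $\rho_i$ to \eqref{Eq:Range} gives $\cM_i=\cL_i\subseteq\cR$. So the
condition of Lemma \ref{Lem:Proj} holds, and \eqref{Eq:D} is the same statement
for both families.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Equiv}]
By Theorem \ref{Thm:Suff}, (a) implies (b) and (c), and each of these implies (d).
Assume (d). Given $b\in\cR$, choose $x$ with $Ax=-b$. Then $(x,0,0,\hdots)$ is an
$\cR$-path with first increment $b$, and by (C2) it is the only optimal one from
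$x$. By \eqref{Eq:D}, it equals the sum of optimal $\cL_i$-paths from the states
$\rho_ix$. Hence $b\in\oplus_i\cL_i$, which proves (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Hier}]
Let $\xi$ be an optimal $\cL_i$-path, and let $\eta$ be an optimal $\cM_i$-path
from the same state. By Lemma \ref{Lem:Proj}, the increments of $\eta$ lie in
$\cR\cap\cX_i=\cL_i$, so $C(\xi)\le C(\eta)$. Since $\cL_i\subseteq\cM_i$, the path
$\xi$ is therefore an optimal $\cM_i$-path. Thus \eqref{Eq:D} for the restricted
family is a special case of \eqref{Eq:D} for the projected family.
\end{proof}

It remains to prove the supplementary result.

\begin{proof}[Proof of Theorem \ref{Thm:AllCosts}]
For (a) $\Rightarrow$ (b), we check that each optimal $\cM_i$-path is an
$\cR$-path and apply Lemma \ref{Lem:Proj}. This is clear if $\cM_i\subseteq\cR$.
If $A\cX_i\subseteq\cR$, then $(x_i,0,0,\hdots)$ is an $\cL_i$-path for every
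$x_i\in\cX_i$. By (C2) it is the only optimal $\cM_i$-path from $x_i$, and it is an
$\cR$-path. The implication (b) $\Rightarrow$ (c) is Theorem \ref{Thm:Hier}.

Now suppose that (a) fails at $i$. Choose $x\in\cX_i$ with $Ax\notin\cR$, and
$w\in\cR$ with $\rho_iw\notin\cR$. The coset $K=Ax+\cL_i$ contains neither $0$ nor
two points that differ by $\rho_iw$. Take an integer $N>r\sum_{t\in\cT}\alpha^t$,
and let $g(y)$ be the number of nonzero components $\rho_jy$, increased by $N$ if
$\rho_iy\in K$. This cost satisfies \eqref{Eq:Positive} and \eqref{Eq:Blocks}, and
also Assumption \ref{As:Exist} by Remark \ref{Rem:Exist}. Every $\cL_i$-path from
$x$ is in $K$ at time $1$. On the other hand, choosing each increment to be $0$ or
$w$ gives an $\cR$-path from $x$ whose $i$th component avoids $K$ at all times
$t\ge1$. Hence
\[
J^*(x)\le g(x)+r\sum_{t\in\cT}\alpha^{t+1}<g(x)+\alpha N\le\overline{J}_i^*(x),
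\]
and (c) fails.
\end{proof}

\section{Illustrative Examples}
\label{Sec:Examples}

Let $h(0)=0$, and $h(a)=1$ for $a\ne0$. We write $z_k$ for the coordinates of a
state $z$. The first example, a two dimensional version of \cite[Example 3]{TT},
shows that Theorem \ref{Thm:Equiv} needs a hypothesis on $A$ and that Theorem
\ref{Thm:Hier} has no converse.

\begin{example}
Let $\cX=\cF^2$, with the coordinate axes as blocks, and let $Az=(z_1,0)$,
$Bu=(u,u)$ and $T=1$. Then $\cE_1=\cE_2=\{0\}$, and \eqref{Eq:Range} fails. For
$g(z)=h(z_1)+h(z_2)$, the zero input minimizes $g(Az+Bu)=h(z_1+u)+h(u)$, so the
restricted family is a decomposition. The projected family is not, because the
optimal $\cM_1$-path $(e_1,0)$ has increment $-e_1\notin\cR$. For
$g(z)=2h(z_1)+h(z_2)$, the input $-1$ is strictly better than $0$ at $z=e_1$, and
neither family is a decomposition.
\end{example}

The second example explains why we did not argue through cost-to-go functions.

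\begin{example}
\label{Ex:Counter}
Let $\cX=\cF^5$, with $\cX_1$ spanned by $e_1,\hdots,e_4$ and $\cX_2$ by $e_5$.
Take $T=2$ and
\begin{gather*}
Az=(0,z_1,0,z_3,0),\qquad Bu=(0,u,u,0,u),\\
g(z)=h(z_1)+3h(z_2)+h(z_3)+3h(z_4)+h(z_5).
\end{gather*}
The inputs $u_0,u_1$ take $z$ to $(0,z_1+u_0,u_0,z_3,u_0)$ and then to
$(0,u_1,u_1,u_0,u_1)$. Up to terms independent of the inputs, the costs of the two
projected subproblems are
\[
3h(z_1+u_0)+4h(u_0)+4h(u_1)\qquad\text{and}\qquad h(u_0)+h(u_1).
\]
Each is minimized only by the zero policy. By Lemma \ref{Lem:Proj} and Theorem
\ref{Thm:Hier}, both families are decompositions.

At the last stage $t=1$, however, the optimal control at the state $e_1$ must
minimize $g(Ae_1+Bu)=3h(1+u)+2h(u)$, and so equals $-1$. Lemma 1 of \cite{TT}
asserts that, for a restricted decomposition, some optimal control lies in
$\oplus_i\cE_i$ at every state and time. Here $\oplus_i\cE_i=\{0\}$. Lemma 3 of
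\cite{TT} asserts that, for a projected decomposition, some optimal control law
agrees on each block with that of the subproblem, again at every state and time.
Here the second block moves from $0$ to $-e_5$, whereas its subproblem stays at
$0$. Both assertions therefore fail. The reason is that no trajectory visits $e_1$
at time $1$, so the definitions impose nothing there. The same computation shows
that the restricted family is not a decomposition for $T=1$, contrary to
\cite[Remark 4]{TT}. By Section \ref{Sec:Derivation}, the three theorems of
\cite{TT} are unaffected.
\end{example}

The last example shows that Assumption \ref{As:Exist} cannot be avoided by
defining the optimal costs as infima.

\begin{example}
\label{Ex:Exist}
Let $\cX=\mathbb{R}^2\oplus\mathbb{R}^2$, let $A$ be the identity, and let
$\cR(B)=\{z:z_1=z_3\}$, so that \eqref{Eq:Range} fails. On each block put
$g(v)=\|v\|^2/(1+\|v\|^4)$. Large inputs along $e_2$ and $e_4$ make the cost after
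time $0$ arbitrarily small. So for any horizon, the infimal cost from $z$ is
$g(z)$, both in the original problem and in the restricted subproblems. The two
subproblems both attain their infima only when $z_1=z_3=0$, and their optimal
paths then add up to $(z,0,0,\hdots)$, which is optimal. Read with infima,
Definition \ref{Def:Restricted} would thus be satisfied, and Theorem
\ref{Thm:Equiv} would be false.
\end{example}

\section{Future Work}
\label{Sec:Future}

For singular $A$, the examples show that the restricted decomposition can depend
on both the cost and the horizon. It would be useful to have an efficient test for
a given cost over a finite field. Another question is what replaces Theorem
\ref{Thm:Equiv} when the inputs are penalized too, since it need no longer be
optimal to reach the origin in one step.

\begin{thebibliography}{9}

\bibitem{GJH}
Z.~Gong, H.~J. Jeong and S.~Herbert, ``Synthesizing control Lyapunov-value
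functions for high-dimensional systems using system decomposition and admissible
control sets,'' arXiv:2404.01829, 2024.

\bibitem{KJ}
P.~Koltai and O.~Junge, ``Optimal value functions for weakly coupled systems: a
posteriori estimates,'' arXiv:1110.3616, 2011.

\bibitem{TT}
M.~C. Tsakiris and D.~C. Tarraf, ``Algebraic decompositions of DP problems with
linear dynamics,'' arXiv:1404.5086, 2014.

\bibitem{Wi}
J.~C. Willems, ``Paradigms and puzzles in the theory of dynamical systems,''
\emph{IEEE Transactions on Automatic Control}, vol.~36, no.~3, pp.~259--294, 1991.

\end{thebibliography}

\end{document}
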